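# Detecting Unobserved Treatment Effect Heterogeneity in Regression Discontinuity Designs: When Optimal Tests Cannot Be Local and When They Outpace Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small a departure from a conditional location shift can be detected in a sharp or fuzzy regression discontinuity design. Departures are measured by the integrated conditional moment discrepancy of Song and Zhao (2026). The conditional average effect is $s$-Hölder in $d$ covariates, the complier outcome laws are $t$-Hölder with $0\le t\le s$, and the data are $\beta$-Hölder in the running variable. Outcomes have exponential tails, and the complier covariate density is only assumed to be bounded above and below.

Put $\sigma=(s+t)/d$ and $\gamma=\beta/(2\beta+1)$. The minimax detection rate is $n^{-e+o(1)}$, with $e=\gamma$ for $\sigma\ge\gamma$ and $e=\sigma$ for $\gamma/2\le\sigma\le\gamma$. For $\sigma<\gamma/2$ and $s\le1$, the exponent is $e=4\gamma\sigma/(3\gamma+2\sigma)$. For $\sigma<\gamma/2$ and $s>1$, we give bounds that do not match. For every $s$, detection is polynomially easier than estimation of the discrepancy exactly when $\sigma<\gamma/2$. For $\gamma/2<\sigma\le\gamma$, every test confined to a polynomially shrinking window around the cutoff loses a power of $n$.

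## 1 Introduction

Evaluations based on regression discontinuity (RD) designs routinely report effects by subgroup. Whether such a breakdown captures all the variation in effects is a separate question, and it matters to anyone who would target a treatment using the same covariates. Song and Zhao (2026) make the question testable. If the covariates explain the variation, then adding the conditional local average treatment effect (CLATE) to untreated outcomes removes the jump in the outcome distribution at the cutoff. They summarize the remaining jump by an integrated conditional moment (ICM) discrepancy $U$. Their test has power against discrepancies of size $1/\sqrt{nh}$, where $h$ is a bandwidth.

That rate does not display the number of covariates, but the admissible bandwidths depend on it. Two questions therefore remain. How small a discrepancy can any test detect? And is anything lost by the usual strategy, which keeps the observations near the cutoff and uses them to estimate the discrepancy?

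This paper addresses both questions in a Hölder model that places no smoothness on the covariate density. Let $s$ be the smoothness of the CLATE, and let $t\le s$ be that of the complier outcome laws. The value $t=0$ lets those laws vary arbitrarily with the covariates. Let $\sigma=(s+t)/d$, and let $n^{-\gamma}$ be the optimal rate for an RD design without covariates. Theorems 1 and 2 give the following minimax exponents.

| Regime | Estimating $U$ | Testing $U=0$ |
|---|---|---|
| $\sigma\ge\gamma$ | $\gamma$ | $\gamma$ |
| $\gamma/2\le\sigma\le\gamma$ | $\sigma$ | $\sigma$ |
| $\sigma<\gamma/2$, $s\le1$ | $\sigma$ | $4\gamma\sigma/(3\gamma+2\sigma)$ |
| $\sigma<\gamma/2$, $s>1$ | $\sigma$ | strictly above $\sigma$, at most $4\gamma\sigma/(3\gamma+2\sigma)$ |

The results have two main implications. First, below $\sigma=\gamma/2$, heterogeneity can be detected at sizes at which no estimator can measure it uniformly over the model. Estimating $U$ requires dividing by an unknown density. A test can clear the denominator and check a polynomial identity in each of many small covariate cells. When $s\le1$, the resulting statistic uses four observations from a common cell. An algebraic argument shows that fewer than four cannot suffice.

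Second, optimal RD inference need not be local, even though the hypothesis concerns the cutoff alone. For $\gamma/2<\sigma\le\gamma$, discarding the observations with $|R|>n^{-a}$ costs a power of $n$ for every $a>0$ (Theorem 3). In this regime the relevant cells are so small that most contain no observation near the cutoff. Distant observations give biased estimates for these cells, and the few nearby observations correct the bias in aggregate.

The closest work is Song and Zhao (2026). With $l$ derivatives in the covariates and two in the running variable, the bandwidth conditions in their December 2026 version allow only exponents below $\min\{1/3,\,2l/(2d+3l)\}$. Under our tail and overlap conditions, the exponent $2/5$ is attainable if and only if $d\le5l$, whether or not the covariate density is known (Corollary 1). For nine covariates and $l=2$, this replaces a rate slower than $n^{-1/6}$ by $n^{-2/5}$.

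Section 2 discusses earlier work. Section 3 gives the model and the statistics, Section 4 the theorems, and Section 5 the rejection rules. Section 6 lists what remains open. All proofs are in the Appendix.

## 2 Related Literature

Comparisons of marginal outcome distributions have been used to study idiosyncratic effects by Heckman, Smith and Clements (1997) and by Ding, Feller and Miratrix (2016). Hsu, Huang and Xu (2023) introduced the imputed outcome in an instrumental variable model. Song and Zhao (2026) brought it to RD designs through the ICM principle of Bierens (1982). The identification we use is due to Hahn, Todd and van der Klaauw (2001) and Frandsen, Frölich and Melly (2012). The benchmark $n^{-\gamma}$ is the rate of Porter (2003).

Our estimator is a higher-order bias correction in the tradition of Birgé and Massart (1995) and Robins et al. (2008, 2009). Liu et al. (2017) showed that such corrections can dispense with smoothness of the covariate density. Recent work shows that a rough density can slow estimation: see Aronow and Lopatto (2026) for a residual variance, Hou and Li (2026) for a conditional effect, and Park (2026) for an expected conditional covariance. The term $n^{-\sigma}$ in Theorem 1 is an RD counterpart of these findings, and it serves here as the benchmark for testing.

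Bonvini and Kennedy (2022) and Zhang, Liu and Zheng (2026) localize higher-order estimators at a value of a continuous treatment. The latter report a bound of the form $(nh)^{-\sigma}+(nh)^{-1/2}+h^\beta$, which reaches $n^{-\gamma}$ only for $\sigma\ge1/2$. We lower the threshold to $\gamma$ in the RD problem by giving different bandwidths to the factors of a product. The rule for combining them is the sparse grid of Smolyak (1963).

Fourth-degree polynomial statistics were used to test conditional independence by Canonne et al. (2018) and by Neykov, Balakrishnan and Wasserman (2021). Our second statistic borrows that idea, but it must also eliminate an unknown shift in every cell. The lower bounds use moment matching and Poisson sampling, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). The additional difficulty is that one prior must satisfy the location-shift restriction exactly.

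## 3 Testing Framework

### 3.1 Model

We observe $n$ independent copies of $(Y,D,X,R)$, with outcome $Y\in\mathbb R$, treatment $D\in\{0,1\}$, covariates $X\in[0,1]^d$ and running variable $R\in[-1,1]$. The cutoff is zero, and $(X,R)$ has density $f_{XR}$. For a function $\psi$ of $(Y,D)$, put
$$\lambda_\psi(x,r)=f_{XR}(x,r)\,\mathbb E[\psi\mid X=x,R=r],\qquad J_\psi(x)=\lambda_\psi(x,0^+)-\lambda_\psi(x,0^-).$$
We use only the *basic functions* $Y$, $De^{\mathrm iwY}$ and $(D-1)e^{\mathrm iwY}$, for $w\in\mathbb R$. They include $D$.

**Assumption A1 (Valid design).** There is a function $f$, and for each $x$ there are two laws with characteristic functions $\varphi_1(w|x)$ and $\varphi_0(w|x)$ and difference in means $\tau(x)$, such that
$$J_{De^{\mathrm iwY}}=f\varphi_1,\qquad J_{(D-1)e^{\mathrm iwY}}=f\varphi_0,\qquad J_Y=f\tau .$$

These identities are what the usual continuity and monotonicity conditions deliver. The two laws are those of the potential outcomes $Y_1,Y_0$ among compliers at the cutoff, and $\tau$ is the CLATE. The function $f=J_D$ is $f_{XR}(x,0)$ times the complier share. Sharp designs are a special case.

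### 3.2 Hypothesis of interest

Let $\Delta(w|x)=\varphi_1(w|x)-e^{\mathrm iw\tau(x)}\varphi_0(w|x)$. The null hypothesis is
$$\mathbb H_0:\quad \Delta(w|x)=0\ \text{ for all }w\text{ and almost all }x .$$
It is implied by $Y_1-Y_0=\tau(X)$ among cutoff compliers, and under rank invariance the two statements are equivalent. The discrepancy of Song and Zhao and its Cramér–von Mises norm are
$$U(w,\xi)=\int e^{\mathrm i\xi'x}\Delta(w|x)f(x)\,dx,\qquad \|U\|^2=\int|U|^2\,dG,$$
where $G$ is the standard Gaussian law on $\mathbb R^{1+d}$. The null holds if and only if $\|U\|=0$.

Let $\mathcal P$ be the class of laws satisfying Assumption A1 and Assumptions B1–B3 below. Let $\mathcal P_0$ be the part of it satisfying $\mathbb H_0$. For $a\in[0,1)$, a possibly randomized procedure is *$a$-local* if it uses only the observations with $|R_i|\le n^{-a}$. The case $a=0$ is unrestricted.

- The *testing exponent* $e_T(a)$ is the supremum of the $e\ge0$ for which some $a$-local tests have type I error tending to zero uniformly on $\mathcal P_0$, and type II error tending to zero uniformly on $\{P\in\mathcal P:\|U\|\ge n^{-e}\}$.
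- The *estimation exponent* $e_E(a)$ is the supremum of the $e\ge0$ for which some $a$-local estimators satisfy $\sup_{\mathcal P}\mathbb P(\|\hat U-U\|>n^{-e})\to0$.

Thresholding an estimator shows that $e_T(a)\ge e_E(a)$.

### 3.3 Test Statistics

Divide $[0,1]^d$ into $k=\ell^{-d}$ cubes $Q$ of side $\ell$, with centres $x_Q$. On $Q$, let $b_j(x)$ be the vector of monomials of degree at most $j$ in $(x-x_Q)/\ell$. Put $q=\lceil s\rceil-1$.

Each statistic uses a fixed number $S$ of disjoint subsamples. Their sizes are independent Poisson variables with mean $n'=n/(2S)$. The sizes add up to more than $n$ with exponentially small probability, and in that case the statistic is set to zero. We may therefore compute moments as if the supply of observations were unlimited. Different subsamples and different cubes are then independent.

**Cell moments.** A *cell moment* $\theta_Q$ is a vector of fixed length. Its entries are real or imaginary parts of finite sums of integrals $k\int_Qc(x)J_\psi(x)\,dx$, where $\psi$ is basic and $c$ is a known function bounded by a polynomial in $|w|$.

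Let $K$ be a bounded kernel supported on $[0,1]$, with $\int K=1$ and $\int v^jK(v)\,dv=0$ for $1\le j\le\lceil\beta\rceil-1$. The estimator $\hat\theta_Q(h)$ replaces each integral by the subsample sum
$$\frac{k}{n'h}\sum_i\mathbf 1(X_i\in Q)\,c(X_i)\,\psi(Y_i,D_i)\,K(|R_i|/h)\,\delta_i,\qquad \delta_i=\mathbf 1(R_i\ge0)-\mathbf 1(R_i<0).$$

**Products of cell moments.** Fix a largest bandwidth $H\le1$, a smallest bandwidth $h=2^{-m}H$ and a centre $\vartheta$. On subsample $i$, compute
$$Z^{(i)}_0=\hat\theta_Q(H)-\vartheta,\qquad Z^{(i)}_l=\hat\theta_Q(2^{-l}H)-\hat\theta_Q(2^{1-l}H)\quad(l\ge1).$$
For a $j$-linear map $\mathcal A$, we estimate $\mathcal A[\theta_Q-\vartheta,\dots,\theta_Q-\vartheta]$ by
$$\hat{\mathcal A}_Q=\sum_{l_1+\dots+l_j\le m}\mathcal A\big[Z^{(1)}_{l_1},\dots,Z^{(j)}_{l_j}\big].\tag{1}$$
A factor computed very near the cutoff is thus multiplied only by factors computed with wide bandwidths.

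**The first statistic.** Let $\Pi$ be the projection in $L_2(Q,f\,dx)$ onto polynomials of degree at most $q$. Take
$$\theta_Q=k\int_Q\big(b_qb_q',\ b_q\tau,\ e^{\mathrm i\xi'x}\varphi_1,\ b_{q(2q+1)}e^{\mathrm i\xi'x}\varphi_0\big)f\,dx .$$
The first two blocks determine $\Pi\tau$. Hence
$$F(\theta_Q)=k\int_Qe^{\mathrm i\xi'x}\Big[\varphi_1-e^{\mathrm iw\Pi\tau(x_Q)}\sum_{j=0}^{2q+1}\frac{\{\mathrm iw(\Pi\tau(x)-\Pi\tau(x_Q))\}^j}{j!}\,\varphi_0\Big]f\,dx$$
is a known function of $\theta_Q$, smooth wherever the first block is invertible.

Under Assumptions B1–B3, $\theta_Q$ lies in a fixed compact subset of that region. We multiply $F$ by a smooth function that equals one on this subset and has compact support in the region. Let $\tilde\theta_Q=\hat\theta_Q(H)$ come from a pilot subsample, and define
$$\hat U_n(w,\xi)=\frac1k\sum_Q\Big[F(\tilde\theta_Q)+\sum_{j=1}^{\bar p}\hat{\mathcal A}_{Q,j}\Big].$$
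Here $\hat{\mathcal A}_{Q,j}$ is (1) with $\mathcal A=F^{(j)}(\tilde\theta_Q)/j!$ and $\vartheta=\tilde\theta_Q$, and $\bar p$ is a fixed order.

**The second statistic.** Let $\tilde\tau$ be the pilot estimate of $\tau$ constructed in Appendix A.5. Put
$$\varrho=\tau-\tilde\tau,\qquad A=\varphi_1-e^{\mathrm iw\tilde\tau}\varphi_0,\qquad B=\frac{\mathrm iw}2\big(\varphi_1+e^{\mathrm iw\tilde\tau}\varphi_0\big).$$
Under the null, $A=\varrho B$ up to an error of order $\varrho^3$. Consider the cell moment
$$(\Sigma_Q,\nu_Q,\alpha_Q,\Gamma_Q)=k\int_Q\big(b_{2q}b_{2q}',\ b_{2q}\varrho,\ b_qA,\ b_qb_{2q}'B\big)f\,dx$$
and the polynomial
$$M_Q=\det(\Sigma_Q)\,\alpha_Q-\Gamma_Q\operatorname{adj}(\Sigma_Q)\,\nu_Q .$$
It is homogeneous of degree
$$p=1+\binom{d+2q}{d},$$
so it is the diagonal of a $p$-linear map. Let $\hat M_Q^{(1)}$ and $\hat M_Q^{(2)}$ be independent estimates of the form (1), with $\vartheta=0$ and $H=1$. The statistic is
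$$T_n=\frac1k\sum_Q\int\operatorname{Re}\big\langle\hat M^{(1)}_Q,\hat M^{(2)}_Q\big\rangle\,dG .$$
If $s\le1$, then $p=2$, $M_Q$ is a two-by-two determinant, and $T_n$ is a sum over quadruples of observations that share a cube.

## 4 Asymptotic Theory

Fix $d\ge1$, $\beta>0$, $s>0$, $t\in[0,s]$, and a constant $L$ that is large enough in terms of these. Write
$$\sigma=\frac{s+t}{d},\qquad\gamma=\frac{\beta}{2\beta+1}.$$
The Hölder norm $\|\cdot\|_{(\alpha)}$ bounds the derivatives up to order $\lceil\alpha\rceil-1$ and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder constants of the highest ones. The norm $\|\cdot\|_{(0)}$ is the supremum norm.

**Assumption B1 (Bounds).** $f_{XR}\le L$, $f\ge1/L$, and $\mathbb E[e^{|Y|/L}\mid X,R]\le L$.

**Assumption B2 (Running variable).** For each $x$ and each basic $\psi$, $\|\lambda_\psi(x,\cdot)\|_{(\beta)}\le L(1+|w|)^L$ on each of $[-1,0)$ and $(0,1]$. For $\psi=Y$, take $w=0$.

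**Assumption B3 (Covariates).** $\|\tau\|_{(s)}\le L$, and $\|\varphi_j(w|\cdot)\|_{(t)}\le L(1+|w|)^L$ for $j=0,1$.

Neither the covariate density nor the complier share needs to be continuous in $x$. Below, $c$ and $C$ are positive constants that do not depend on $n$ or on $P\in\mathcal P$. The symbol $C_*$ stands for a bound of the form $C(1+|w|+|\xi|)^C$.

The first lemma shows that a product of cell moments pays the variance factor $1/h$ only once.

**Lemma 1.** *Let $P\in\mathcal P$, let $\mathcal A$ have norm at most $C_*$, and put $\eta=|\theta_Q-\vartheta|+H^\beta$. The estimator (1) has bias at most $C_*\{(m+1)\eta\}^{j-1}h^\beta$ and standard deviation at most*
$$C_*\Big\{(m+1)\Big(\eta+\sqrt{k/(nH)}\Big)\Big\}^{j-1}\sqrt{k/(nh)} .$$

### 4.1 Estimating the discrepancy

**Lemma 2.** *Suppose $H\le n^{-\delta}$ and $k\le n^{1-\delta}H$ for some $\delta>0$, and $h\ge1/n$. If $\bar p$ is large enough in terms of $\delta$ and $\beta$, then*
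$$\sup_{\mathcal P}\mathbb E\|\hat U_n-U\|^2\le C\big\{k^{-2\sigma}+h^{2\beta}+(nh)^{-1}\big\}.$$

**Theorem 1.** *Under Assumptions A1 and B1–B3, for every $a\in[0,1)$,*
$$e_E(a)=\min\{\gamma,\ (1-a)/2,\ (1-a)\sigma\}.$$
*No better exponent is possible for estimating the number $\|U\|$. If $\sigma>\gamma$, an unrestricted estimator has $\|\hat U_n-U\|=O_p(n^{-\gamma})$ uniformly on $\mathcal P$.*

### 4.2 Asymptotic power

**Lemma 3.** *Let $\sigma<\gamma/2$. Take*
$$k\asymp n^{2p\gamma/\{(2p-1)\gamma+2\sigma\}},\qquad h\asymp k^{-\sigma/\beta},\qquad\varepsilon_n=k^{-\sigma}(\log n)^{p-1}.$$
*With probability tending to one uniformly on $\mathcal P$, the conditional mean $\bar T$ and conditional variance of $T_n$ given the pilot satisfy*
$$\bar T\ge c\|U\|^2-C\varepsilon_n^2,\qquad\operatorname{Var}(T_n)\le C\varepsilon_n^2(\bar T+\varepsilon_n^2).$$
*Under $\mathbb H_0$, in addition, $0\le\bar T\le C\varepsilon_n^2$.*

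**Theorem 2.** *Suppose Assumptions A1 and B1–B3 hold.*

*(i) If $\sigma\ge\gamma/2$, then $e_T(0)=\min\{\gamma,\sigma\}$.*

*(ii) If $\sigma<\gamma/2$, then*
$$\sigma<\frac{2p\gamma\sigma}{(2p-1)\gamma+2\sigma}\le e_T(0)\le\frac{4\gamma\sigma}{3\gamma+2\sigma}.$$

*(iii) If $\sigma<\gamma/2$ and $s\le1$, then $e_T(0)=4\gamma\sigma/(3\gamma+2\sigma)$. A test is uniformly consistent against $\|U\|\ge n^{-e_T(0)}(\log n)^2$. Against $\|U\|\ge\epsilon_n$ with $\epsilon_n=o(n^{-e_T(0)})$, the worst-case type I and type II errors of any test add up to at least $1-o(1)$.*

*In particular, $e_T(0)>e_E(0)$ if and only if $\sigma<\gamma/2$.*

For example, let $\beta=2$ and $s=t=1$. The detection exponent is $2/5$ for $d\le5$, $2/d$ for $5\le d\le10$, and $8/(3d+10)$ for $d\ge10$.

### 4.3 The cost of localizing

**Theorem 3.** *Suppose Assumptions A1 and B1–B3 hold.*

*(i) If $\sigma\ge1/4$, then $e_T(a)=\min\{\gamma,(1-a)/2,(1-a)\sigma\}$ for every $a\in[0,1)$.*

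*(ii) Suppose either $\gamma/2<\sigma\le\gamma$, or $\sigma\le\gamma/2$ and $t<s\le1$. Then $e_T(a)<e_T(0)$ for every $a\in(0,1)$.*

These lower bounds use rough covariate densities. The threshold $\sigma=\gamma$ does not depend on that roughness, and neither does the need to look beyond the usual bandwidth. Let $\mathcal P^u\subset\mathcal P$ consist of the sharp designs in which $(X,R)$ is uniform.

**Corollary 1.** *Define the exponents over any class between $\mathcal P^u$ and $\mathcal P$. Then $e_T(0)=\gamma$ if and only if $\sigma\ge\gamma$, whereas $e_T(1/(2\beta+1))=\gamma$ if and only if $\sigma\ge1/2$.*

For $\beta=2$ and $s=t=l$, the exponent $2/5$ is therefore available up to $d=5l$. Tests confined to $|R|\le n^{-1/5}$ reach it only up to $d=4l$.

All the lower bounds involving $\sigma$ come from the next lemma. Put $(\omega_0,\omega_1,\omega_2,\omega_3)=(0,t,s,s+t)$ and
$$I_j=\frac nk\,\ell^{2\omega_j}\min\{n^{-a},\ell^{\omega_j/\beta}\},\qquad\text{so that}\quad I_0\ge I_1\ge I_2\ge I_3 .$$

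**Lemma 4.** *Let $a\in[0,1)$ and $k\ge n^{1-a+\delta}$ for some $\delta>0$.*

*(i) There are two sequences of priors on $\mathcal P$ under which $k^\sigma\|U\|$ converges in probability to two different constants, while the total variation distance between the laws of the $a$-local data tends to zero.*

*(ii) If $k(I_0^2I_3^2+I_2^4)\to0$, the first prior can be supported on $\mathcal P_0$.*

*(iii) If $kI_1I_2\to0$, the first prior can be supported on $\mathcal P_0$, with both priors supported on $\mathcal P^u$.*

## 5 Critical Values

The upper bounds are attained by the following rules.

- **When $\sigma\ge\gamma/2$.** Choose $\delta>0$ small, $H=n^{-\delta}$, $k\asymp n^{1-3\delta}$ and $h\asymp n^{-1/(2\beta+1)}$. Reject if $\|\hat U_n\|>(k^{-\sigma}+n^{-\gamma})\log n$. The logarithm may be replaced by any sequence tending to infinity. The exponent achieved tends to $\min\{\gamma,\sigma\}$ as $\delta\downarrow0$.
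- **When $\sigma<\gamma/2$.** Tune $T_n$ as in Lemma 3, and reject if $T_n>\varepsilon_n^2\log n$.

By Lemmas 2 and 3 and Chebyshev's inequality, both rules have size tending to zero uniformly on $\mathcal P_0$. They are conservative, and they treat $s,t,\beta$ and $L$ as known.

## 6 Conclusion

In the Hölder model studied here, the test for unobserved heterogeneity has two thresholds. Covariates leave the RD exponent unchanged exactly when $\sigma\ge\gamma$. Detection is polynomially easier than estimation exactly when $\sigma<\gamma/2$. Between these thresholds, no test confined to a polynomially shrinking window is optimal.

The exact testing exponent remains undetermined when $s>1$ and $\sigma<\gamma/2$. We have also not addressed adaptation to unknown smoothness, critical values with exact asymptotic size, or finite-sample performance.

## Appendix

### A.1 Notations

Throughout, $\varepsilon=\ell^{s+t}=k^{-\sigma}$, and we use $2+1/\beta=1/\gamma$. Every power of $C_*$ is $G$-integrable. The variance of a random vector $Z$ means $\mathbb E|Z-\mathbb EZ|^2$.

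We use two standard facts about Hölder norms. They are submultiplicative up to a constant, and they are controlled under composition with smooth functions. For instance, $\|e^{\mathrm iw\tau}\|_{(s)}\le C_*$.

### A.2 Preliminary results

**Lemma A1.** *Fix $j\ge q$, and let $\Pi_j$ be the projection in $L_2(Q,f\,dx)$ onto polynomials of degree at most $j$.*

*(i) The eigenvalues of $k\int_Qb_jb_j'f$ lie in $[c,C]$. The coefficients of $\Pi_j\phi$ in the basis $b_j$ are bounded by $C\sup_Q|\phi|$.*

*(ii) For $0\le\alpha\le s$, $\sup_Q|\phi-\Pi_j\phi|\le C\|\phi\|_{(\alpha)}\ell^\alpha$.*

*(iii) $\big|k\int_Q(\phi_1-\Pi_j\phi_1)\phi_2f\big|\le C\|\phi_1\|_{(s)}\|\phi_2\|_{(t)}\,\varepsilon$.*

*Proof.* Since $1/L\le f\le L$, the matrix is comparable with the Lebesgue Gram matrix of the monomials on a unit cube. This gives (i), and shows that $\Pi_j$ is bounded in the supremum norm. For (ii), subtract from $\phi$ its Taylor polynomial at $x_Q$, which $\Pi_j$ reproduces. For (iii), orthogonality lets us replace $\phi_2$ by $\phi_2-\Pi_j\phi_2$, and then (ii) applies to both factors. ∎

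**Lemma A2.** *For $h\le1$,*
$$|\mathbb E\hat\theta_Q(h)-\theta_Q|\le C_*h^\beta,\qquad \operatorname{Var}\hat\theta_Q(h)\le C_*k/(nh).$$
*If $k\le nh$, then for each fixed $j$,*
$$\mathbb E|\hat\theta_Q(h)-\theta_Q|^j\le C_*\big\{h^\beta+\sqrt{k/(nh)}\big\}^j .$$

*Proof.* It suffices to treat one integral. The mean of its estimator is
$$k\int_Qc(x)\int_0^1K(v)\{\lambda_\psi(x,hv)-\lambda_\psi(x,-hv)\}\,dv\,dx .$$
Assumption B2 and the moment conditions on $K$ give the bias bound.

The $j$th cumulant of a real compound Poisson sum is $n'$ times the $j$th moment of a summand. We have $\mathbb P(X\in Q,|R|\le h)\le2Lh/k$, and all conditional moments of $\psi$ are bounded. The $j$th cumulant is therefore at most $C_*\{k/(nh)\}^{j-1}$ in absolute value. The case $j=2$ gives the variance bound.

If $k\le nh$, the cumulant bound is at most $C_*\{k/(nh)\}^{j/2}$ for $j\ge2$. Even central moments are sums of products of such cumulants. This proves the last claim for even $j$, and hence for all $j$. ∎

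**Lemma A3.** *Let $\mathcal B$ be a compact box with nonempty interior. Let $\mathcal V$ be a finite-dimensional space of polynomials containing the constants, and let $\Psi$ be a continuous function on $\mathcal B$ that is not in $\mathcal V$. Let $\mu_0$ be a probability measure on $\mathcal B$. Suppose that the only $V\in\mathcal V$ with $V\ge0$ on $\mathcal B$ and $\int V\,d\mu_0=0$ is $V=0$.*

*Then some probability measure $\mu_1$ on $\mathcal B$ agrees with $\mu_0$ on $\mathcal V$ and has $|\int\Psi\,d\mu_1|\ne|\int\Psi\,d\mu_0|$.*

*Proof.* Complete the constant function to a basis of $\mathcal V$, and let $\mathbf v$ be the vector of the added elements. The set of vectors $\int\mathbf v\,d\mu$, over probability measures $\mu$ on $\mathcal B$, is convex. The point $\int\mathbf v\,d\mu_0$ lies in its interior, because a supporting hyperplane there would produce a forbidden $V$.

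Let $\pi$ be the uniform law on $\mathcal B$. For small $\delta>0$, there is therefore a probability measure $\mu'$ such that $(1-\delta)\mu'+\delta\pi$ agrees with $\mu_0$ on $\mathcal V$.

Let $\Psi^\perp\ne0$ be the residual of $\Psi$ after projection onto $\mathcal V$ in $L_2(\pi)$. For small $c>0$, both measures
$$(1-\delta)\mu'+\delta(1\pm c\Psi^\perp)\pi$$
are probability measures that agree with $\mu_0$ on $\mathcal V$. They give different means to $\Psi$, so one of them, $\mu_1$, has $\int\Psi\,d\mu_1\ne\int\Psi\,d\mu_0$. If these two means are opposite, replace $\mu_1$ by $(\mu_0+\mu_1)/2$. ∎

### A.3 Proof of Lemma 1

Put $\kappa=k/(nH)$. Lemma A2 gives
$$\sum_{l\ge0}\mathbb EZ_l=\theta_Q-\vartheta,\qquad|\mathbb EZ_l|\le C_*\eta\,2^{-l\beta},\qquad\operatorname{Var}Z_l\le C_*\kappa\,2^l .$$
For $l\ge1$, it also gives $|\mathbb EZ_l|\le C_*H^\beta2^{-l\beta}$.

By independence and multilinearity, the bias is, up to sign, the sum of $\mathcal A[\mathbb EZ_{l_1},\dots,\mathbb EZ_{l_j}]$ over $l_1+\dots+l_j>m$. Each such term has some $l_i\ge1$. At most $(r+1)^{j-1}$ index vectors have sum $r$. The bias is thus at most
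$$C_*\eta^{j-1}H^\beta\sum_{r>m}(r+1)^{j-1}2^{-r\beta}\le C_*\{(m+1)\eta\}^{j-1}h^\beta .$$

Next take one term of (1) whose indices sum to $r$. Split each factor into its mean and its centred part. The centred term is a sum over nonempty sets $\mathcal S$ of centred factors. By independence, each summand has $L_2$ norm at most
$$C_*\eta^{j-|\mathcal S|}\prod_{i\in\mathcal S}(\kappa2^{l_i})^{1/2}\le C_*(\kappa2^r)^{1/2}(\eta+\sqrt\kappa)^{j-1}.$$
Finally, use $\sum_{r\le m}(r+1)^{j-1}2^{r/2}\le C(m+1)^{j-1}2^{m/2}$ and $\kappa2^m=k/(nh)$. ∎

### A.4 Proof of Lemma 2

*Approximation.* By Lemma A1(ii),
$$k\int_Qe^{\mathrm i\xi'x}\big(e^{\mathrm iw\Pi\tau}-e^{\mathrm iw\tau}\big)\varphi_0f=-\mathrm iw\,k\int_Q(\tau-\Pi\tau)\,e^{\mathrm i\xi'x+\mathrm iw\tau}\varphi_0f+O(C_*\ell^{2s}).$$
The factor multiplying $(\tau-\Pi\tau)f$ has $t$-Hölder norm at most $C_*$. By Lemma A1(iii) and $t\le s$, the display is $O(C_*\varepsilon)$.

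On $Q$ we have $|\Pi\tau-\Pi\tau(x_Q)|\le C\ell^{\min(s,1)}$. Truncating the exponential series in the definition of $F$ therefore costs at most $C_*\ell^{(2q+2)\min(s,1)}\le C_*\ell^{2s}$. Hence
$$\Big|U-\frac1k\sum_QF(\theta_Q)\Big|\le C_*\varepsilon.\tag{2}$$

*Estimation.* Each derivative of $F$ of fixed order is bounded everywhere by $C_*$. Put
$$\eta_Q=|\tilde\theta_Q-\theta_Q|+H^\beta+\sqrt{k/(nH)},\qquad c_1=\delta\min(\beta,1/2).$$
Lemma A2 gives $\mathbb E\eta_Q^j\le C_*n^{-c_1j}$ for each fixed $j$. Choose $\bar p$ with $c_1(\bar p+1)\ge1$, and let $S_Q=\sum_{j=1}^{\bar p}\{(m+1)\eta_Q\}^{j-1}$. Since $m\le\log_2n$, we have $\mathbb ES_Q^2\le C_*$.

Condition on the pilot. By Taylor's theorem and Lemma 1, the bias of $\hat U_n$ as an estimator of $k^{-1}\sum_QF(\theta_Q)$ is at most
$$\frac{C_*}k\sum_Q\big(\eta_Q^{\bar p+1}+h^\beta S_Q\big).$$
The cubes are independent, so its conditional variance is at most $C_*(nh)^{-1}k^{-1}\sum_QS_Q^2$. Averaging over the pilot and using (2) gives
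$$\mathbb E|\hat U_n-U|^2\le C_*\{\varepsilon^2+n^{-2}+h^{2\beta}+(nh)^{-1}\}.$$
Integrate with respect to $G$. ∎

### A.5 Proof of Lemma 3

*The pilot.* On the pilot subsample, use cubes of side $\ell_0\asymp n^{-1/(d+s/\gamma)}$ and bandwidth $h_0=\ell_0^{s/\beta}$. Then $\ell_0^{-d}/(nh_0)\asymp\ell_0^{2s}$. In each cube, estimate the cell moments of $b_qb_q'f$ and $b_q\tau f$, and form the plug-in estimate of $\Pi\tau$. Set this estimate to zero if the estimated matrix is singular.

Fix $\delta>0$. Lemma A2 with large $j$ and a union bound show that all these moment errors are at most $n^\delta\ell_0^s$, with probability tending to one uniformly on $\mathcal P$. For small $\delta$, Lemma A1 then shows that the piecewise polynomial estimate is uniformly within $Cn^\delta\ell_0^s$ of $\tau$.

Take a countable subset of $\{\phi:\|\phi\|_{(s)}\le L\}$ that is dense in the supremum norm. Let $\tilde\tau$ be its first element whose distance to the piecewise estimate is within $1/n$ of the infimum. Then
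$$\|\varrho\|_{(s)}\le2L,\qquad\sup|\varrho|\le Cn^\delta\ell_0^s .$$

Since $s/d\ge\sigma/2$, the exponent of $\ell_0^{3s}$ satisfies
$$\frac{3\gamma s/d}{\gamma+s/d}\ge\frac{3\gamma\sigma}{2\gamma+\sigma}>\frac{4\gamma\sigma}{3\gamma+2\sigma}\ge\frac{2p\gamma\sigma}{(2p-1)\gamma+2\sigma}.$$
The last inequality uses $p\ge2$ and $2\sigma<\gamma$, and its right side is the exponent of $\varepsilon$. For small $\delta$, therefore, $\sup|\varrho|^3\le\varepsilon$ with probability tending to one. We condition on such a pilot.

*The population polynomial.* For purely imaginary $z$, the error bound for the trapezoid rule applied to $\int_0^1e^{zu}du$ gives
$$|(1-z/2)e^z-(1+z/2)|\le|z|^3/12 .$$
Put $E=A-\varrho B$ and take $z=\mathrm iw\varrho$. Then
$$E=(1-\mathrm iw\varrho/2)\,\Delta+O(C_*\varepsilon).\tag{3}$$
Both $B$ and $E$ have $t$-Hölder norm at most $C_*$. Moreover,
$$\frac{M_Q}{\det\Sigma_Q}=k\int_Qb_q(A-B\,\Pi_{2q}\varrho)f=k\int_Qb_qEf+k\int_Qb_qB\,(\varrho-\Pi_{2q}\varrho)f .$$
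Each entry of $b_qB$ is within $C_*\ell^t$ of a polynomial of degree at most $2q$. The function $\varrho-\Pi_{2q}\varrho$ is orthogonal to such polynomials and is $O(\ell^s)$. Thus
$$\frac{M_Q}{\det\Sigma_Q}=k\int_Qb_qEf+O(C_*\varepsilon),\qquad c\le\det\Sigma_Q\le C.\tag{4}$$
Under $\mathbb H_0$, (3) and (4) give $\|M_Q\|\le C\varepsilon$, where the norm is that of $L_2(G)$.

For general $P$, let $\zeta=e^{\mathrm i\xi'x}/(1-\mathrm iw\varrho/2)$. Then $|\zeta|\le1$ and $\|\zeta\|_{(s)}\le C_*$. By (3) and Lemma A1(iii),
$$U=\sum_Q\int_Q(\Pi_q\zeta)\,Ef+O(C_*\varepsilon).$$
The coefficients of $\Pi_q\zeta$ are bounded by $C$. So (4) yields $|U|\le Ck^{-1}\sum_Q|M_Q|+C_*\varepsilon$, and hence
$$\|U\|^2\le\frac Ck\sum_Q\|M_Q\|^2+C\varepsilon^2.\tag{5}$$

*Sampling error.* Apply Lemma 1 with $j=p$, $H=1$ and $\eta\le C_*$, noting that $k\ge n$ for large $n$. The common mean $\bar M_Q$ of the two estimates satisfies $\|\bar M_Q-M_Q\|\le C\varepsilon_n$. Their variance in $L_2(G)$ is at most
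$$V_n=C(\log n)^{2p-2}(k/n)^ph^{-1}\le C\varepsilon_n^2\sqrt k .$$
The last step is equivalent to $k^{p-1/2+\sigma/\gamma}\le Cn^p$, which holds by the choice of $k$.

Now $\bar T=k^{-1}\sum_Q\|\bar M_Q\|^2$. The two bounds on $\bar T$ follow from (5) and from the bound on $\|M_Q\|$ under the null. By independence of the cubes and of the two estimates,
$$\operatorname{Var}(T_n)\le\frac1{k^2}\sum_Q\big(2V_n\|\bar M_Q\|^2+V_n^2\big)\le C\varepsilon_n^2(\bar T+\varepsilon_n^2).\qquad∎$$

### A.6 Proof of Lemma 4

In this proof, $H=n^{-a}$.

**Step 1: a family with four parameters per cube.** Let $g$ be the logistic density and $\hat g$ its characteristic function. We use $|g^{(j)}|\le C_jg$ and $g(y-v)\le e^{|v|}g(y)$.

Let $\phi\ne0$ be smooth, with values in $[0,1]$ and compact support in $(-1/2,1/2)^d$. Let $\chi$ be smooth, with values in $[0,1]$, support in $[-1,1]$ and $\chi(0)=1$. For $x\in Q$ and a small constant $c_0>0$, put
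$$\phi_Q(x)=\phi\Big(\frac{x-x_Q}{\ell}\Big),\qquad u=c_0\ell^t\phi_Q,\qquad v=c_0\ell^s\phi_Q,\qquad\chi_j(r)=\chi(r/\ell^{\omega_j/\beta}).$$

For $z=(z_0,z_1,z_2,z_3)$ in $\mathcal B=[2,3]\times[-1,1]\times[-4,4]^2$, define
$$\begin{aligned}\Lambda_z(y,x,r)={}&z_0g(y)-z_1\chi_1(r)\,u\,g'(y)\\&+\mathbf 1(r\ge0)\Big[z_2\chi_2(r)\{g(y-v)-g(y)\}-z_3\chi_3(r)\,u\,\{g'(y-v)-g'(y)\}\Big].\end{aligned}$$
Write $\Lambda_z=g\sum_{j=0}^3z_j\zeta_j$, with $\zeta_0=1$. For $j\ge1$, we have $|\zeta_j|\le Cc_0\ell^{\omega_j}\chi_j$ and $\int g\zeta_j\,dy=0$. Choose $c_0$ so that $g\le\Lambda_z\le4g$.

Give each cube its own parameter $z_Q$, and let $\bar z_0$ be the average of their first coordinates. Let $(Y,X,R)$ have density $\Lambda_{z_Q}/(2\bar z_0)$ for $X\in Q$, and set $D=\mathbf 1(R\ge0)$. Then $R$ is uniform and $f=z_0/(2\bar z_0)\in[1/3,3/4]$. On each cube,
$$z_0\varphi_0=\hat g\,(z_0+\mathrm iwuz_1),\qquad z_0\varphi_1=z_0\varphi_0+\hat g\,(e^{\mathrm iwv}-1)(z_2+\mathrm iwuz_3),\qquad\tau=\frac{vz_2}{z_0}.\tag{6}$$

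Assumptions A1 and B1 hold for large $L$. Assumption B2 holds because $\|\ell^{\omega_j}\chi_j\|_{(\beta)}\le C$. For B3, note that $\tau$ and $\varphi_j-\hat g$ are sums of smooth bumps with disjoint supports. Their derivatives of order $i$ are $O(\ell^{s-i})$ and $O(\ell^{t-i})$ respectively. The latter bound is uniform in $w$ because $\hat g$ decays exponentially. So every such law is in $\mathcal P$.

Let
$$\mathcal N=\{z\in\mathcal B:(z_2,z_3)=\iota(z_0,z_1)\text{ for some }\iota\in\{0,1\}\}.$$
If $z\in\mathcal N$, then (6) gives $\varphi_1=e^{\mathrm iw\iota v}\varphi_0$. Hence $\mathbb H_0$ holds exactly when every $z_Q$ is in $\mathcal N$.

**Step 2: the discrepancy.** Expanding (6) in $v$ gives
$$z_0\Delta=-w^2\hat g(w)\Big[uv\Big(z_3-\frac{z_1z_2}{z_0}\Big)+\frac{v^2}2\Big(z_2-\frac{z_2^2}{z_0}\Big)\Big]+O\{C_*(uv^2+v^3)\}.$$
Thus $z_0\Delta=-c_0^2\,\varepsilon\,w^2\hat g(w)\,\phi_Q^2\,\Psi(z)+C_*\,o(\varepsilon)$ uniformly, where
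$$\Psi(z)=z_3-\frac{z_1z_2}{z_0}+\frac{\mathbf 1(t=s)}2\Big(z_2-\frac{z_2^2}{z_0}\Big).$$
The function $\Psi$ vanishes on $\mathcal N$ and is not a polynomial on $\mathcal B$.

Draw the $z_Q$ independently from a fixed law $\mu$. The sum $\sum_Q\Psi(z_Q)\int_Qe^{\mathrm i\xi'x}\phi_Q^2$ is bounded and has variance $O(1/k)$. Its mean tends to $\int\Psi\,d\mu\int\phi^2\int_{[0,1]^d}e^{\mathrm i\xi'x}dx$. By dominated convergence in $(w,\xi)$ and the law of large numbers for $\bar z_0$,
$$\frac{\|U\|}{\varepsilon}\longrightarrow c\,\frac{|\int\Psi\,d\mu|}{\int z_0\,d\mu}\quad\text{in probability},\tag{7}$$
where $c>0$ does not depend on $\mu$.

**Step 3: reduction to moments.** Since $R$ is uniform, the set of indices with $|R_i|\le H$ has a law that is free of the parameters. It has at most $2nH$ elements with probability tending to one. Given this set, the corresponding observations are independent draws from the normalized restriction of $\Lambda$ to $|r|\le H$.

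A Poisson process with intensity $n\Lambda$ on $|r|\le H$ has mean size at least $4nH$. It therefore supplies enough such draws with probability tending to one. So it suffices to compare the laws of this process under two priors $\mu_0^{\otimes k}$ and $\mu_1^{\otimes k}$. Both laws are products over the cubes.

In one cube, use the reference intensity $ng(y)\,dy\,dx\,dr$ on $|r|\le H$. Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the inner product and norm of its $L_2$ space and of its tensor powers. Then $\|\zeta_j\|_n^2\le CI_j$ and $I_0=nH/k\le n^{-\delta}$. Put
$$\psi_z=\frac{\Lambda_z}{g}-1=(z_0-1)\zeta_0+z_1\zeta_1+z_2\zeta_2+z_3\zeta_3\in[0,3].$$
The Poisson likelihood ratio is $\mathcal L_z=\exp(-\langle\psi_z,1\rangle_n)\prod(1+\psi_z)$, with the product taken over the points of the process. It is bounded below by $e^{-6}$. Under the reference law, $\mathbb E\mathcal L_z\mathcal L_{z'}=\exp\langle\psi_z,\psi_{z'}\rangle_n$.

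Let $\bar{\mathcal L}_i=\int\mathcal L_z\,d\mu_i$. The squared Hellinger distance $\mathfrak h^2$ between the two mixtures in one cube then satisfies
$$\mathfrak h^2\le e^6\,\mathbb E(\bar{\mathcal L}_1-\bar{\mathcal L}_0)^2=e^6\sum_{j\ge0}\frac1{j!}\Big\|\int\psi_z^{\otimes j}\,d(\mu_1-\mu_0)\Big\|_n^2.\tag{8}$$
Squared Hellinger distance is subadditive over products, so it is enough to show that $k\mathfrak h^2\to0$.

Fix an integer $N>1/\delta$. The terms with $j>N$ contribute at most $CkI_0^{N+1}\le Cn^{1-\delta N}\to0$ to $k\mathfrak h^2$.

For $j\le N$, expand the tensor power. A monomial $(z_0-1)^{i_0}z_1^{i_1}z_2^{i_2}z_3^{i_3}$ contributes nothing if $\mu_0$ and $\mu_1$ give it the same mean. Otherwise it contributes at most $CI_0^{i_0}I_1^{i_1}I_2^{i_2}I_3^{i_3}$ to (8). The number of these monomials does not depend on $n$.

**Step 4: proof of (i).** Apply Lemma A3 with $\mu_0$ uniform on $\mathcal B$ and $\mathcal V$ the polynomials of degree at most $N$. No monomial contributes, and (7) gives two different limits.

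**Step 5: proof of (ii).** Under $\mu_0$, let $(z_0,z_1)$ be uniform on its rectangle, and let $(z_2,z_3)=\iota(z_0,z_1)$ for an independent fair coin $\iota\in\{0,1\}$. Let $\mathcal V$ be spanned by the monomials in $z$ that satisfy all three of these conditions:

- the total degree is at most $N$;
- the degree in $(z_2,z_3)$ is at most three;
- the monomial is not divisible by $z_0^2z_3^2$.

We verify the hypothesis of Lemma A3. Suppose $V\in\mathcal V$ is nonnegative on $\mathcal B$ and $\int V\,d\mu_0=0$. Then $V$ vanishes on $\mathcal N$.

For fixed $(z_0,z_1)$, the polynomial $\iota\mapsto V(z_0,z_1,\iota z_0,\iota z_1)$ has degree at most three. It is nonnegative on $[-4/3,4/3]$ and vanishes at $0$ and $1$. Both roots are therefore double, so the polynomial is zero. It follows that $V(z_0,z_1,z_2,z_1z_2/z_0)$ vanishes identically.

Let $\Phi=z_0z_3-z_1z_2$. Division in the variable $z_3$ shows that $\Phi$ divides $z_0^NV$. Since $\Phi$ is irreducible and does not divide $z_0$, we get $V=\Phi V_1$ for a polynomial $V_1$.

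The function $\Phi$ changes sign across its zero set in the interior of $\mathcal B$, while $V\ge0$ there. Hence $V_1$ vanishes on that part of the zero set. The same division argument gives $V=\Phi^2V_2$.

Order monomials lexicographically, with $z_0$ first. If $V_2\ne0$, the leading monomial of $V$ is $z_0^2z_3^2$ times that of $V_2$. This contradicts $V\in\mathcal V$. So $V=0$.

Lemma A3 now gives $\mu_1$ agreeing with $\mu_0$ on $\mathcal V$, with $\int\Psi\,d\mu_1\ne0$. The monomials spanning $\mathcal V$ are closed under lowering the power of $z_0$. Consequently, a monomial in Step 3 can contribute only if $i_0,i_3\ge2$ or $i_2+i_3\ge4$. All $I_j$ are at most one and $I_3\le I_2$, so
$$k\mathfrak h^2\le Ck(I_0^2I_3^2+I_2^4)+o(1)\to0 .$$
The first prior is supported on $\mathcal P_0$, and the limit in (7) is positive under the second.

**Step 6: proof of (iii).** Fix $z_0=2$, so that every law is in $\mathcal P^u$, and work on the remaining three-dimensional box. Take $\mu_0$ as in Step 5, with $z_0$ fixed. Let $\mathcal V$ be spanned by $1,z_1,\dots,z_1^N,z_2,z_3$.

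For each $z_1$, an element of $\mathcal V$ is affine in $(z_2,z_3)$. If it is nonnegative and vanishes at the interior point $(0,0)$ for every $z_1$, it is zero. Also $\Psi\notin\mathcal V$, because it contains the monomial $z_1z_2$. So Lemma A3 applies.

An unmatched monomial contains $z_2$ or $z_3$, together with at least one further factor among $z_1,z_2,z_3$. Hence $k\mathfrak h^2\le CkI_1I_2+o(1)\to0$. ∎

### A.7 Proof of Theorem 1

For attainability, take $H=n^{-a-\delta}$ and $k\asymp n^{1-a-3\delta}$. Let $h$ be the largest number of the form $2^{-m}H$, $m\ge0$, that does not exceed $n^{-1/(2\beta+1)}$. The estimator $\hat U_n$ is $a$-local. By Lemma 2, its root mean squared error is at most
$$C\big\{n^{-(1-a-3\delta)\sigma}+n^{-\gamma}+n^{-(1-a-\delta)/2}\big\}.$$
Let $\delta\downarrow0$. If $a=0$ and $\sigma>\gamma$, a fixed small $\delta$ already gives $Cn^{-\gamma}$.

For the converse, Lemma 4(i) with $k\asymp n^{1-a+2\delta}$ shows that $\|U\|$ cannot be estimated with uniform error $o_p(k^{-\sigma})$. Hence $e_E(a)\le(1-a)\sigma$.

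Next compare two sharp designs in which $(X,R)$ is uniform. The conditional densities of $Y$ are
$$g\qquad\text{and}\qquad g+\epsilon\,\mathbf 1(r\ge0)\,\chi(r/\epsilon^{1/\beta})\,g'' .$$
For small $\epsilon$, both laws belong to $\mathcal P^u$ and have $\tau=0$. The first satisfies $\mathbb H_0$, and the second has $\|U\|=c\epsilon$. The squared Hellinger distance between the $a$-local data is at most $Cn\epsilon^2\min\{n^{-a},\epsilon^{1/\beta}\}$. This tends to zero when $\epsilon=n^{-e}$ with $e>\min\{\gamma,(1-a)/2\}$. Therefore
$$e_E(a)\le e_T(a)\le\min\{\gamma,(1-a)/2\}.\tag{9}$$
This bound holds over any class containing $\mathcal P^u$, and it also applies to estimation of $\|U\|$. ∎

### A.8 Proof of Theorem 2

We have $I_0=n^{1-a}/k$ and $I_j\le(n/k)\ell^{\omega_j/\gamma}$. Hence
$$k(I_0^2I_3^2+I_2^4)\le n^{4-2a}k^{-3-2\sigma/\gamma}+n^4k^{-3-4s/(d\gamma)}.\tag{10}$$
Whenever Lemma 4(ii) applies, the two worst-case error probabilities of any $a$-local test against $\|U\|\ge ck^{-\sigma}$ add up to at least $1-o(1)$. Taking $k$ to be a power of $n$ gives
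$$e_T(a)\le\sigma\max\Big\{1-a,\ \frac{(4-2a)\gamma}{3\gamma+2\sigma},\ \frac{4\gamma}{3\gamma+4s/d}\Big\}.\tag{11}$$
Since $4s/d\ge2\sigma$, it follows that $e_T(0)\le\sigma\max\{1,\,4\gamma/(3\gamma+2\sigma)\}$.

If $\sigma\ge\gamma/2$, this maximum equals one. Together with (9) and Theorem 1, that proves (i).

If $\sigma<\gamma/2$, we obtain the upper bound in (ii). By Lemma 3 and Chebyshev's inequality, rejecting when $T_n>\varepsilon_n^2\log n$ has size tending to zero. Its power tends to one uniformly over $\|U\|\ge\varepsilon_n\log n=k^{-\sigma}(\log n)^p$. This proves the lower bound in (ii), which exceeds $\sigma$ because $2\sigma<\gamma$.

For $s\le1$ we have $p=2$. The two bounds in (ii) then coincide, and the test has the power stated in (iii). Given $\epsilon_n=o(n^{-e_T(0)})$, let $k/n^{4\gamma/(3\gamma+2\sigma)}$ tend to infinity so slowly that $\epsilon_n=o(k^{-\sigma})$. Because $4\gamma/(3\gamma+2\sigma)>1$, and by (10) with $a=0$, Lemma 4(ii) applies. This completes (iii). The last assertion of the theorem follows by comparison with Theorem 1. ∎

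### A.9 Proof of Theorem 3

We also have $I_j\le I_0\ell^{2\omega_j}$. Since $2s\ge s+t$,
$$k(I_0^2I_3^2+I_2^4)\le2I_0^4\,k^{1-4\sigma}.$$
If $\sigma\ge1/4$, this tends to zero for $k\asymp n^{1-a+2\delta}$ and every $\delta>0$. Lemma 4(ii) then gives $e_T(a)\le(1-a)\sigma$. With (9) and Theorem 1, this proves (i).

For (ii), let $a>0$. If $\gamma/2<\sigma\le\gamma$, all three entries in the maximum in (11) are below one, while $e_T(0)=\sigma$.

If $\sigma\le\gamma/2$ and $t<s$, then $4s/d>2\sigma$, so all three entries are below $4\gamma/(3\gamma+2\sigma)$. When $s\le1$, Theorem 2 shows that this number equals $e_T(0)/\sigma$. ∎

### A.10 Proof of Corollary 1

Sufficiency follows from Theorem 1 and (9), because $1-a=2\gamma$ when $a=1/(2\beta+1)$. For necessity, use Lemma 4(iii) and
$$kI_1I_2\le\min\big\{n^2k^{-1-\sigma/\gamma},\ n^{2(1-a)}k^{-1-2\sigma}\big\}.$$

If $\sigma<\gamma$, take $a=0$ and $k\asymp n^\kappa$ with any $\kappa>2\gamma/(\gamma+\sigma)>1$. This gives
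$$e_T(0)\le\frac{2\gamma\sigma}{\gamma+\sigma}<\gamma .$$
If $\sigma<1/2$ and $a=1/(2\beta+1)$, take any $\kappa>4\gamma/(1+2\sigma)>1-a$. This gives
$$e_T(a)\le\frac{4\gamma\sigma}{1+2\sigma}<\gamma.\qquad∎$$

## References

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics* 20.

Birgé, L. and P. Massart (1995). Estimation of integral functionals of a density. *Annals of Statistics* 23.

Bonvini, M. and E. H. Kennedy (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825, revised 2026.

Canonne, C. L., I. Diakonikolas, D. M. Kane and A. Stewart (2018). Testing conditional independence of discrete distributions. *Proceedings of STOC*.

Ding, P., A. Feller and L. Miratrix (2016). Randomization inference for treatment effect variation. *Journal of the Royal Statistical Society B* 78.

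Frandsen, B. R., M. Frölich and B. Melly (2012). Quantile treatment effects in the regression discontinuity design. *Journal of Econometrics* 168.

Hahn, J., P. Todd and W. van der Klaauw (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* 69.

Heckman, J. J., J. Smith and N. Clements (1997). Making the most out of programme evaluations and social experiments. *Review of Economic Studies* 64.

Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Hsu, Y.-C., T.-C. Huang and H. Xu (2023). Testing for unobserved heterogeneous treatment effects with observational data. *Econometric Theory* 39.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Liu, L., R. Mukherjee, W. K. Newey and J. M. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

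Neykov, M., S. Balakrishnan and L. Wasserman (2021). Minimax optimal conditional independence testing. *Annals of Statistics* 49.

Park (2026). Work on the expected conditional covariance under rough design, as described in *Extrapolation beyond overlap: Minimax risk and model sensitivity*, arXiv:2612.45279.

Porter, J. (2003). Estimation in the regression discontinuity model. Manuscript.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* 4.

Song, X. and H. Zhao (2026). Testing for heterogeneous treatment effects in regression discontinuity designs. arXiv:2609.27691. Revised in December 2026 as *Testing for treatment effect heterogeneity beyond conditional location shifts in regression discontinuity designs*.

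Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Zhang, Y., L. Liu and Zheng Zhang (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706. Cited in the text as Zhang, Liu and Zheng.
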